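# Decentralized Matroid Bandits: Square-Root Regret Without Communication Characterizes Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm singles out matroids among all combinatorial constraints. We show that learning does too. In our problem, $K$ agents repeatedly choose one item each, and their choices must form a feasible set. Each agent sees only the stochastic weight of its own item. The agents share a random seed but cannot communicate. For every feasible family, we determine the minimax regret of policies that stay feasible with high probability, up to a factor independent of the horizon $n$. It is $\sqrt n$ for partition matroids, $\sqrt{n\log n}$ for all other matroids, $n^{3/4}\log^{1/4}n$ for non-matroids that are connected by single exchanges, and $n$ otherwise. If infeasible choices are permitted and earn nothing, every non-matroid has minimax regret of order $n^{2/3}$. In both cases, regret $\tilde O(\sqrt n)$ is attainable if and only if the feasible sets are the bases of a matroid. Our algorithm for matroids runs in polynomial time, and its regret is within a factor $\tilde O(K^3)$ of the centralized bound.

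## 1 Introduction

Greedy optimization is exact on matroids and on no other independence system [6]. Kveton, Wen, Ashkan, Eydgahi, and Eriksson [11] carried the first half of this statement over to learning. Their algorithm OMM learns a maximum-weight basis of a rank-$K$ matroid on $L$ items with regret $O(\sqrt{KLn\log n})$ in $n$ episodes. The second half does not carry over, because a single learner can attain the same bound on any family of $K$-item sets [12].

The analysis in [11] does use something special to matroids. It exchanges one item at a time, and so splits the regret of a basis into the regrets of $K$ separate choices. We take this decomposition literally and give the $K$ choices to $K$ agents who cannot communicate. The exchange property then becomes necessary as well as sufficient for fast learning.

We prove three results. First, agents can learn a maximum-weight basis of any matroid with regret $\tilde O(K^3\sqrt{KLn})$. They do so in polynomial time and, with high probability, form a basis in every episode. To our knowledge, a nontrivial guarantee of this kind was known only for uniform matroids, where the sole constraint is to avoid collisions [4, 5].

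Second, the converse holds. On every other family, every policy has worst-case regret $\Omega(n^{2/3})$, even if it may violate the constraint.

Finally, we classify all families. For policies that respect the constraint, exactly four minimax rates occur. Our upper and lower bounds on them match, including the logarithms.

Throughout, $+$ and $-$ on sets denote union and difference, and braces around single items are dropped. The indicator vector of a set $A$ is $\mathbf 1_A$.

## 2 Matroids

Let $E=\{1,\dots,L\}$ be a set of items. Let $\mathcal B$ be a family of at least two $K$-item subsets of $E$, called *solutions*. We assume that each item lies in some solution, and write $f(A,w)=\sum_{e\in A}w(e)$. The *exchange graph* of $\mathcal B$ joins solutions $A$ and $B$ when $|A-B|=1$.

We call $\mathcal B$ a *matroid*, and its members *bases*, if for all $X,Y\in\mathcal B$ and $a\in X-Y$ there is $b\in Y-X$ with $X-a+b\in\mathcal B$. We use two classical theorems.

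- **Symmetric exchange** [3]. In a matroid, $b$ can be chosen so that $Y-b+a$ is also a basis. We call the replacement of $a$ by such a $b$ a *symmetric exchange toward $Y$*.
- **Edges** [8]. The family $\mathcal B$ is a matroid if and only if every edge of the polytope $\mathrm{conv}\{\mathbf 1_A:A\in\mathcal B\}$ joins two solutions with $|A-B|=1$.

The remaining facts are elementary [14]. For a basis $B$ and an item $e$, let
$$C(B,e)=\{b\in B: B-b+e\in\mathcal B\}.$$
If $e\in B$, this set is $\{e\}$. Otherwise $C(B,e)+e$ is the unique circuit in $B+e$, so $C(B,e)$ spans $e$.

The greedy algorithm scans the items in a given order and accepts those that are not spanned by earlier ones. It outputs $B$ if and only if each $e\notin B$ is scanned after all of $C(B,e)$. Scanning by decreasing weight gives a maximum-weight basis.

As in [11], a *partition matroid* divides $E$ into $K$ blocks, and a basis takes one item from each block. Every other matroid has a circuit with at least three items.

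## 3 Decentralized Matroid Bandits

Suppose that $K$ controllers each activate one link of a network, and that the active links must form a spanning tree. Each controller measures only the link that it activates. Their estimates differ, so they may prefer different trees, and links taken from different trees need not form a tree. The controllers have to improve the tree without breaking it. We state this problem for an arbitrary family $\mathcal B$.

### 3.1 Model

There are $K$ agents. They know $\mathcal B$ and the horizon $n\ge2$, and they share a random seed that contains all of their randomization. The weights $w_1,\dots,w_n$ are i.i.d. from an unknown distribution $P$ on $[0,1]^L$ with mean $\bar w$. The weights of different items may be dependent.

In episode $t$, agent $k$ chooses an item $a^t_k\in E$ as a function of the seed and its own past observations. It then observes $w_t(a^t_k)$ and nothing else. The episode is *feasible* if $A^t=\{a^t_1,\dots,a^t_K\}$ belongs to $\mathcal B$. The return is $f(A^t,w_t)$ in a feasible episode and zero otherwise.

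Let $A^*$ maximize $f(\cdot,\bar w)$ over $\mathcal B$. The *gap* of a set and the *regret* are
$$\Delta(A)=f(A^*,\bar w)-f(A,\bar w)\,\mathbb 1\{A\in\mathcal B\},\qquad R(n)=\mathbb E\sum_{t=1}^n\Delta(A^t).$$
A policy is *safe* if, for every $P$, all $n$ episodes are feasible with probability at least $1-1/n$.

### 3.2 Algorithm

Our algorithm for matroids is *Staggered OMM* (SOMM). Shared random rounding makes all agents select the same sequence of bases. They select each basis at slightly different times. They therefore move to it by single exchanges, spaced so that only one exchange is ever in progress. Between moves, one agent at a time explores optimistically.

**Estimates.** Let $\lambda=\log(2KLn)$ and $c_s=\sqrt{\lambda/s}$, with $c_0=\infty$. If an agent has observed item $e$ exactly $s$ times before episode $t$, its upper confidence bound $U_t(e)$ is its empirical mean plus $c_s$.

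**Slots and tickets.** A solution is stored as a tuple with $K$ *slots*. In episode $t$, agent $k$ occupies slot $k+t$ modulo $K$. Each episode also has a *ticket*, which is an item. The ticket advances cyclically through $E$ once every $K$ episodes. Thus each agent meets every pair of a slot and a ticket in any $N=KL$ consecutive episodes.

**Rounding.** Let $\delta_j=4^{-j}$. For each $j\ge1$, the seed supplies a uniform shift $u_j\in[0,\delta_j)$ and a uniformly random priority order on $E$, all independent. Given $x\in\mathbb R^L$, the *level* of item $e$ is
$$z(e)=\lfloor (x(e)+u_j)/\delta_j\rfloor .$$
Run the greedy algorithm by decreasing level, breaking ties by priority, and let $B$ be its output. Define $\Phi_j(x)=(B,z|_B)$. The *margin* $\mathrm{mar}_j(x)$ is the $\ell_\infty$ distance from $x$ to $\{y:\Phi_j(y)\ne\Phi_j(x)\}$.

**Plans.** Plan $j$ consists of a basis $B_j$, an ordering $b^j$ of it, and a number $\ell_j(b)$ for each $b\in B_j$. Plan $0$ is any fixed ordered basis with $\ell_0=0$.

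Given plan $j-1$, a vector $x$ *generates* plan $j$ as follows. Set $(B_j,z)=\Phi_j(x)$ and $\ell_j(b)=\delta_jz(b)-u_j$. Start from $b^{j,0}=b^{j-1}$. For $m=1,\dots,K$, obtain $b^{j,m}$ from $b^{j,m-1}$ by examining the item in slot $m$. Keep it if it lies in $B_j$. Otherwise replace it by a symmetric exchange toward $B_j$, using the smallest eligible item. Finally, set $b^j=b^{j,K}$.

Plan $j-1$ also determines how item $e$ is explored. Let $\sigma_j(e)$ minimize $\ell_{j-1}$ over $C(B_{j-1},e)$, with ties broken by index. The *floor* of $e$ is
$$\varphi_j(e)=\ell_{j-1}(\sigma_j(e))-\delta_{j-1}.$$

**Timing.** Let $D=K+1$ and $\eta=1/(2D)$, and set
$$G=6/\eta,\qquad S_0=GN,\qquad \varepsilon_t=4\sqrt{N\lambda/t}.\tag{1}$$

> **Algorithm 1: SOMM, as run by one agent.** For phases $j=1,2,\dots$:
>
> **Exploration stage.** In each episode $t$:
>
> 1. If $t\ge4S_{j-1}$, compute $x_t=\max(U_t,\varphi_j)$ coordinatewise and $\hat\rho_t=\mathrm{mar}_j(x_t)$. The *candidate* is the plan generated by $x_t$. If $\hat\rho_t\ge(G+1)\varepsilon_t$, set $S_j=t$, adopt the candidate as plan $j$, and start the transition stages at once.
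> 2. Let $e$ be the ticket. If your slot of $b^{j-1}$ holds $\sigma_j(e)$ and $U_t(e)>\varphi_j(e)$, choose $e$. We call this a *trial*. Otherwise choose the item in your slot of $b^{j-1}$.
>
> **Transition stages** $m=0,\dots,D-1$. While $S_j(1+\eta)^m\le t<S_j(1+\eta)^{m+1}$, choose the item in your slot of $b^{j,m}$.

The set of inputs with a given value of $\Phi_j$ is a box, whose sides can be read off the sets $C(B,e)$ (Appendix A). So an episode costs each agent $O(KL)$ independence tests and $O(KL+L\log L)$ other operations.

## 4 Analysis

We first show that the timing rule keeps the agents within one stage of each other. We then derive two upper bounds, one for matroids and one for all families with a connected exchange graph. The lower bounds follow, and Section 4.5 combines the results into the classification.

### 4.1 Notation

Let $\mathcal G$ be the event that, for every agent, every item $e$, and every $s\le n$, the mean of the agent's first $s$ observations of $e$ is within $c_s$ of $\bar w(e)$. An agent's successive observations of one item are i.i.d. By Hoeffding's inequality and a union bound, $\mathcal G$ fails with probability at most $1/(2KLn)$. Its failure adds at most $1$ to the regret.

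The *ideal plans* are defined recursively from plan $0$. Ideal plan $j$ is generated by $\nu_j=\max(\bar w,\varphi_j)$, and its *ideal margin* is $\rho_j=\mathrm{mar}_j(\nu_j)$. Both depend only on $\bar w$ and the seed. The *ideal times* are
$$\bar S_0=S_0,\qquad \bar S_j=\max\{4\bar S_{j-1},(\kappa/\rho_j)^2\},\qquad\text{where }\kappa=4G\sqrt{N\lambda}.$$

We will also use the following bound on a geometric series. For every $d\ge0$,
$$\sum_{j\ge1}\frac d{\delta_j}\,\mathbb 1\{d\le16\delta_j\}\le16\cdot\frac43<22.\tag{2}$$

### 4.2 Synchronization

This section uses only the timing rule of Algorithm 1. It applies to any positive integers $N$, $D$, and $1/\eta\ge2D$, with the parameters in (1), and to any notion of plans and margins with the following two properties.

**(A)** On $\mathcal G$, suppose that $2N\le t\le n$, and that an agent holds ideal plan $j-1$ and has spent the last $t/2$ episodes in the exploration stage of phase $j$. Then $|\hat\rho_t-\rho_j|\le\varepsilon_t$. If also $\hat\rho_t>\varepsilon_t$, its candidate is ideal plan $j$.

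**(B)** There is $\beta\ge1$ such that $\Pr(\rho_j<r)\le\beta r/\delta_j$ for all $j\ge1$ and $r>0$.

**Lemma 1.** *Assume (A) and (B). Almost surely on $\mathcal G$, every agent adopts only ideal plans, and in each episode all agents are in one stage or in two consecutive stages. Any episode in which an agent is in phase $j$ satisfies $t<(1+\eta)^{D+1}\bar S_j\le3\bar S_j$. If the agent is in a transition stage, then also $t\ge\bar S_j$.*

*Proof.* By (B), all $\rho_j$ are positive almost surely. For $t>n$, pretend that $\hat\rho_t=\rho_j$ and that the candidate is ideal. This defines every $S_j$ without affecting the first $n$ episodes. We show by induction that each agent adopts ideal plan $j$ at a time
$$\bar S_j\le S_j\le(1+\eta)\bar S_j.\tag{3}$$

Since $(1+\eta)^D<2$, the exploration stage of phase $j$ has begun by episode $2S_{j-1}$. Hence (A) applies at every test, because tests occur at times $t\ge4S_{j-1}$.

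If the test passes, the candidate is ideal and $\rho_j\ge G\varepsilon_t$, which means $t\ge(\kappa/\rho_j)^2$. This gives the lower bound in (3). Conversely, the test passes whenever $\rho_j\ge(G+2)\varepsilon_t$. Since $\bar S_j\ge G\ge12$,
$$S_j\le\max\{4S_{j-1},\ (1+2/G)^2\bar S_j+1\}\le(1+6/G)\bar S_j,$$
which is the upper bound.

Now list the stage boundaries $S_j(1+\eta)^m$ of agent $k$, for $j\ge1$ and $0\le m\le D$, as $\tau^k_1<\tau^k_2<\cdots$. Consecutive boundaries have ratio at least $1+\eta$, because $(1+\eta)^{D+1}\le3$ and $S_{j+1}\ge4S_j$. By (3), for any agents $k$ and $k'$,
$$\tau^{k'}_i\le(1+\eta)\tau^k_i\le\tau^k_{i+1}.$$
So no agent is two stages ahead of another. The last two claims follow from (3). ∎

**Lemma 2.** *Under (B), $\ \mathbb E\min\{n,\bar S_j\}\le5\beta\kappa\sqrt n/\delta_j$.*

The proof is in Appendix A.

### 4.3 Upper Bounds

For matroids we need two more facts. The rounding is stable, and the exchanges toward an ideal basis lose little weight. Let $H=1+\log(L/K)$.

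**Lemma 3.** *The function $\mathrm{mar}_j$ is $1$-Lipschitz in $\ell_\infty$. For every fixed $x$ and $r>0$, $\ \Pr(\mathrm{mar}_j(x)<r)\le2KHr/\delta_j$.*

The proof is in Appendix A.

**Lemma 4.** *The ideal plans satisfy $\ell_j(b)\le\bar w(b)\le\ell_j(b)+\delta_j$ for all $b\in B_j$. For $j\ge1$, if a symmetric exchange toward $B_j$ replaces $a$ by $b$, then $\bar w(a)-\bar w(b)<\delta_j$.*

*Proof.* The first claim holds for $j=0$. Assume it for $j-1$. Then $\varphi_j<\bar w$ on $B_{j-1}$.

Consider an item with $\nu_j(e)\ne\bar w(e)$. It lies outside $B_{j-1}$ and has $\nu_j(e)=\varphi_j(e)$. Every $b\in C(B_{j-1},e)$ satisfies
$$\nu_j(b)\ge\ell_{j-1}(b)\ge\nu_j(e)+\delta_{j-1},$$
and so has a higher level than $e$. These items span $e$, so the greedy algorithm rejects $e$. Therefore $\nu_j=\bar w$ on $B_j$, and the first claim follows from the definition of $\ell_j$.

In a symmetric exchange, $B_j-b+a$ is a basis. Since $B_j$ maximizes the sum of levels, $z(b)\ge z(a)$. Hence $\bar w(b)=\nu_j(b)>\nu_j(a)-\delta_j\ge\bar w(a)-\delta_j$. ∎

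**Theorem 1 (matroids).** *On every matroid, SOMM is safe and*
$$R(n)=O\!\left(K^3H\min\{L,\log n\}\sqrt{KLn\log(Ln)}\right),$$
*where the implied constant is absolute.*

*Proof.* **Properties (A) and (B).** The vector $\nu_j$ is independent of the shift and priorities of phase $j$. So Lemma 3 gives (B) with $\beta=2KH$.

For (A), it suffices to show $\|x_t-\nu_j\|_\infty\le\varepsilon_t$, by Lemma 3 and the definition of the margin. Fix an item $e$. In the current stage, the agent has held the slot of $\sigma_j(e)$ under ticket $e$ at least $\lfloor t/(2N)\rfloor\ge t/(4N)$ times. There are two cases.

- It chose $e$ on all of these occasions. Then $0\le U_t(e)-\bar w(e)\le2\sqrt{4N\lambda/t}=\varepsilon_t$, and the same bound holds for $x_t(e)-\nu_j(e)$.
- It declined at least once. Then $e\notin B_{j-1}$, because $\varphi_j<\bar w$ on $B_{j-1}$. So the agent has not observed $e$ since, and $\bar w(e)\le U_t(e)\le\varphi_j(e)$. Hence $x_t(e)=\nu_j(e)$.

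**Safety.** On $\mathcal G$, by Lemma 1, the agents hold the same plans and occupy at most two consecutive stages. Their instructions agree with one ordered basis in all slots but one. This slot is either the one being exchanged or the one holding $\sigma_j(e)$ for the current ticket $e$. The agents therefore play the set prescribed by the stage of the occupant of that slot, and this set is a basis. We charge the episode to the phase of that stage. At most $3\min\{n,\bar S_j\}$ episodes are charged to phase $j$.

**Regret in one episode.** Let $g_j\ge0$ be the largest difference $\bar w(e)-\bar w(e')$ that does not exceed $16\delta_j$.

We claim that $\Delta(B_{j-1})\le Kg_j$. For $j=1$, this holds because all differences are at most $1\le16\delta_1$. For $j\ge2$, move from $A^*$ to $B_{j-1}$ by at most $K$ symmetric exchanges. By Lemma 4, each loses less than $\delta_{j-1}$, and hence at most $g_j$. By the same lemma, every basis in the transition stages of phase $j$ has gap at most $2Kg_j$.

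A trial of $e$, by an agent with $s$ earlier observations of $e$, adds
$$d=\bar w(\sigma_j(e))-\bar w(e)$$
to the gap of $B_{j-1}$. We have $\bar w(\sigma_j(e))\le\varphi_j(e)+2\delta_{j-1}$ and $\bar w(e)>\varphi_j(e)-2c_s$. So $d<8\delta_j+2c_s$. If $d>16\delta_j$, this gives $d<4c_s$. In all cases,
$$d\le g_j+\min\{1,4c_s\}.$$

**Summation.** If one agent tries one item $m$ times, the terms $\min\{1,4c_s\}$ sum to at most $9\sqrt{\lambda m}$. There are $KL$ agent-item pairs and at most one trial per episode. By the Cauchy–Schwarz inequality, these terms total at most $9\sqrt{KLn\lambda}$. Therefore
$$R(n)\le1+9\sqrt{KLn\lambda}+6K\sum_{j\ge1}g_j\,\mathbb E\min\{n,\bar S_j\}.$$
By Lemma 2, phase $j$ contributes at most
$$30K\beta\kappa\sqrt n\cdot\frac{g_j}{\delta_j}=O\!\left(K^3H\sqrt{KLn\lambda}\right)\frac{g_j}{\delta_j}.$$

We sum over $j$ in two ways. First, let $d_1,\dots,d_{L-1}$ be the spacings between the sorted entries of $\bar w$. Then $g_j\le\sum_id_i\mathbb 1\{d_i\le16\delta_j\}$, and (2) gives $\sum_jg_j/\delta_j\le22L$. Second, $g_j/\delta_j\le16$ for every $j$, and the phases $j>\lceil\log_4n\rceil$ together contribute at most $96Kn\sum_{j>\lceil\log_4n\rceil}\delta_j\le32K$. The better of the two bounds proves the theorem. ∎

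On a non-matroid, a path of exchanges between two good solutions may have to pass through bad ones. The transitions must then be short. This requires tighter synchronization, and so longer waiting.

**Theorem 2 (connected families).** *If the exchange graph of $\mathcal B$ is connected, some safe policy has $R(n)=O(n^{3/4}\log^{1/4}n)$. The implied constant depends only on $\mathcal B$.*

*Proof.* We keep the slots and the timing rule. The tickets are now the solutions, so $N=K|\mathcal B|$. Set $D=|\mathcal B|$ and
$$1/\eta=\max\{2D,\lceil(n/\log n)^{1/4}\rceil\}.$$

Plan $j$ consists of a nonempty set $\mathcal B_j\subseteq\mathcal B$ and a tuple $b^j(A)$ for each ticket $A$. This tuple is an ordering of $A$ if $A\in\mathcal B_j$, and an ordering of the lexicographically first member of $\mathcal B_j$ otherwise. We start from $\mathcal B_0=\mathcal B$ with fixed orderings. The ordering $b^j(A)$ is obtained from $b^{j-1}(A)$ along a fixed shortest path in the exchange graph, with each new item taking the slot of the item that it replaces.

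Under ticket $A$, the exploration stage of phase $j$ prescribes $b^{j-1}(A)$. Transition stage $m$ prescribes the tuple reached after $m$ steps of the path, or its end if the path is shorter. Consecutive stages thus differ in at most one slot.

Let $d(A)=\Delta(A)/K$, and let the seed supply thresholds $y_j$ uniform on $[\delta_j/2,\delta_j]$. The ideal sets and margins are
$$\mathcal B_j=\{A\in\mathcal B_{j-1}:d(A)\le y_j\},\qquad\rho_j=\min_{A\in\mathcal B_{j-1}}|d(A)-y_j|.$$
An agent with empirical means $\hat w$ computes its candidate and $\hat\rho_t$ by the same formulas, replacing $d(A)$ with
$$\hat d(A)=\frac1K\Big(\max_{A'\in\mathcal B_{j-1}}f(A',\hat w)-f(A,\hat w)\Big).$$

In the situation of (A), the agent has observed each item of each member of $\mathcal B_{j-1}$ at least $t/(4N)$ times. Since $A^*\in\mathcal B_{j-1}$, we get $|\hat d-d|\le\varepsilon_t$ on $\mathcal B_{j-1}$, and (A) follows. A union bound gives (B) with $\beta=4|\mathcal B|$. By Lemma 1, the policy is safe.

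On $\mathcal G$, an episode in which all agents explore in phase $j$ has gap at most $K\sum_Ad(A)\mathbb 1\{d(A)\le4\delta_j\}$. By Lemmas 1 and 2 and by (2), such episodes cost $O(\kappa\sqrt n)=O(\sqrt{n\log n}/\eta)$ in total.

In every other episode, some agent is in a transition stage. So the episode lies in $[\bar S_j,(1+\eta)^{D+1}\bar S_j)$ for some $j$ with $\bar S_j\le n$. This interval contains at most $(2D+3)\eta\bar S_j$ integers, and the $\bar S_j$ grow geometrically. These episodes cost $O(\eta n)$. Our choice of $\eta$ balances the two costs. ∎

### 4.4 Lower Bounds

In this section, constants depend on $\mathcal B$ and $n$ is sufficiently large. We write $R$ for the worst-case regret of the policy under consideration, and $\Delta_\mu$ for the gap under mean $\mu$.

A *mixture* of two tuples in $E^K$ takes each coordinate from one of the two. The tuples are *compatible* if every mixture is a solution. Compatible tuples lie in the same component of the exchange graph. Also, an item that occurs in both has the same position in both, since otherwise some mixture would repeat it.

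For $\mu\in[1/4,3/4]^L$, let the items have independent Bernoulli weights with means $\mu$. Consider the *private model*, in which each agent observes its own independent copy of the weights. Agents choose distinct items in feasible episodes. So the choices up to and including the first infeasible episode have the same law in both models. A safe policy therefore fails with probability at most $1/n$ in the private model too, and its regret there is at most $R+K$.

Given the seed, the agents in the private model are independent. Let $a_t(\mu)\in E^K$ list the most likely choice of each agent in episode $t$ given the seed, with ties broken by index. This tuple is played with conditional probability at least $L^{-K}$, so
$$\mathbb E\sum_{t=1}^n\Delta_\mu(a_t(\mu))\le L^K(R+K).\tag{4}$$
Safety forces $a_t(\mu)$ to change slowly with $\mu$. Let
$$h=\sqrt{\frac{\log n}{24KLn}}.$$

**Lemma 5.** *Fix a safe policy and $\mu_0,\dots,\mu_M\in[1/4,3/4]^L$ with $M\le\sqrt n$ and $\|\mu_i-\mu_{i-1}\|_\infty\le h$. With probability at least $1/2$ over the seed, $a_t(\mu_{i-1})$ and $a_t(\mu_i)$ are compatible for all $t$ and $i$.*

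*Proof.* Fix the seed. Since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, the KL divergence between one agent's observations under $\mu_i$ and under $\mu_{i-1}$ is at most $6nh^2$. Suppose that a choice has probability $p\ge1/L$ under $\mu_i$ and probability $q$ under $\mu_{i-1}$. By data processing,
$$p\log(1/q)-\log2\le\mathrm{kl}(p,q)\le6nh^2,$$
so $q\ge2^{-L}n^{-1/(4K)}$. By independence, every mixture of $a_t(\mu_{i-1})$ and $a_t(\mu_i)$ is played under $\mu_{i-1}$ with conditional probability at least $2^{-KL}n^{-1/4}$.

If some such mixture is infeasible, for any $t$, then the conditional failure probability under $\mu_{i-1}$ is at least this large. Its mean over the seed is at most $1/n$. By Markov's inequality and a union bound over $i$, such seeds have probability at most $M2^{KL}n^{-3/4}\le1/2$. ∎

We call the seeds in Lemma 5 *good*.

We also need a family of hard means for a non-matroid. By the edge theorem, its polytope has an edge joining solutions $A$ and $B$ with $|A-B|\ge2$. All solutions have the same size. So, after scaling and shifting, there is $v\in[3/8,5/8]^L$ under which $A$ and $B$ are the only optimal solutions. Fix $e_0\in A-B$ and let
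$$v_\theta=v+\theta\,\mathbf 1_{\{e_0\}}.\tag{5}$$
There is $\alpha\in(0,1/8]$ such that, for $|\theta|\le\alpha$, every set other than $A$ and $B$ has gap at least $\alpha$. For $\theta>0$, $A$ is optimal and $B$ has gap $\theta$. For $\theta<0$, $B$ is optimal and $A$ has gap $|\theta|$.

**Theorem 3 (safe policies).** *Every safe policy satisfies the following bounds.*

1. *If $\mathcal B$ is a matroid but not a partition matroid, then $R=\Omega(\sqrt{n\log n})$.*
2. *If $\mathcal B$ is not a matroid, then $R=\Omega(n^{3/4}\log^{1/4}n)$.*
3. *If the exchange graph is disconnected, then $R=\Omega(n)$.*

*Proof.* **Part 1.** Take a circuit $Z$ with at least three items, and call three of them $1,2,3$. Extend $Z-3$ to a basis and write it as $I+\{1,2\}$, where $|I|=K-2$. Then $I+\{1,3\}$ and $I+\{2,3\}$ are also bases.

Give mean $3/4$ to the items of $I$, and mean $1/4$ to the items outside $I+\{1,2,3\}$. Let the means of items $(1,2,3)$ travel around the triangle
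$$(\tfrac58,\tfrac58,\tfrac12)\to(\tfrac58,\tfrac12,\tfrac58)\to(\tfrac12,\tfrac58,\tfrac58)\to(\tfrac58,\tfrac58,\tfrac12).$$
Discretize the loop into $\mu_0,\dots,\mu_M=\mu_0$, including the corners, with steps at most $h$ and $M=O(1/h)$.

On each side, one of the three items keeps mean $5/8$. A set with gap below $1/16$ consists of $I$, this item, and one of the other two. At a corner, only the optimal set has gap below $1/16$.

Fix a good seed and an episode $t$, and suppose that $\Delta_{\mu_i}(a_t(\mu_i))<1/16$ for all $i$. By compatibility, an item keeps its agent for as long as it stays in the tuple. So the agents holding $I$ never change. The two agents that start with $(1,2)$ hold $(1,3)$ after the first side, $(2,3)$ after the second, and $(2,1)$ after the third. This contradicts $\mu_M=\mu_0$.

Hence $\sum_i\Delta_{\mu_i}(a_t(\mu_i))\ge1/16$ for every $t$ and every good seed. By (4), $(M+1)L^K(R+K)\ge n/32$, and so $R=\Omega(nh)$.

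**Part 2.** No ordering of $A$ is compatible with an ordering of $B$. Otherwise, swapping the entries in one position where they differ would give solutions $A-a+b$ and $B-b+a$. Their total weight under $v$ equals that of $A$ and $B$, so both would be optimal. But $A-a+b$ is neither $A$ nor $B$.

Let $\mu_0,\dots,\mu_M$ be evenly spaced from $v_{-\sqrt h}$ to $v_{\sqrt h}$, with $M=\lceil2/\sqrt h\rceil$. Fix a good seed and an episode $t$, and write $\Delta_i=\Delta_{\mu_i}(a_t(\mu_i))$. If either endpoint tuple is suboptimal, its gap is at least $\sqrt h$. Otherwise the sequence leads from $B$ to $A$ and must visit a third solution. In both cases,
$$\frac{\Delta_0+\Delta_M}{\sqrt h}+\frac1\alpha\sum_{i=0}^M\Delta_i\ge1.$$
Summing over $t$ and applying (4) gives
$$\Big(\frac2{\sqrt h}+\frac{M+1}\alpha\Big)L^K(R+K)\ge\frac n2,$$
and so $R=\Omega(n\sqrt h)$.

**Part 3.** Take solutions $X$ and $Y$ in different components. Interpolate from $\mu_0=\frac14+\frac12\mathbf 1_X$ to $\mu_M=\frac14+\frac12\mathbf 1_Y$ in $O(1/h)$ steps of size at most $h$. For a good seed, $a_t(\mu_0)$ and $a_t(\mu_M)$ lie in the same component. So one of them is suboptimal and has gap at least $1/2$. By (4), $R=\Omega(n)$. ∎

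A policy that is not safe has another resource. Agents who choose the same item see the same weight, so they can collect common data, and they are no longer independent given the seed. This helps, but it does not give square-root regret.

**Theorem 4 (arbitrary policies).** *If $\mathcal B$ is not a matroid, every policy has $R=\Omega(n^{2/3})$.*

*Proof.* Use the means (5) with $|\theta|\le\alpha$. Let $w_t(e_0)$ be Bernoulli with mean $p=v(e_0)+\theta$, and let all other weights be deterministic. Call an episode *bad* if $A^t\notin\{A,B\}$. For every $\theta$, the expected number of bad episodes is at most $W=R/\alpha$.

Let $F$ be the fraction of episodes with $A^t=A$. Let $F_k$ be the fraction in which all agents other than $k$ choose items of $A$. Since $|B-A|\ge2$, these two conditions agree in every episode that is not bad. Hence
$$\mathbb E(F-F_k)^2\le\mathbb E|F-F_k|\le W/n.$$

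Let $\xi_t=(w_t(e_0)-p)/(p(1-p))$, which has mean zero and variance at most $6$. Differentiating the likelihood gives
$$\frac d{d\theta}\mathbb E_\theta F=\mathbb E_\theta\Big[F\sum_t\xi_t\Big].$$
Write $\sum_t\xi_t=Y_0+\sum_{k=1}^KY_k+Y_*$, according to whether $e_0$ is chosen in episode $t$ by no agent, by agent $k$ alone, or by several agents. Which case occurs is determined before $w_t$ is drawn, so each part is a sum of martingale differences. The last case occurs only in bad episodes. Thus $\mathbb EY_k^2\le6n$ and $\mathbb EY_*^2\le6W$.

If nobody observes $w_t(e_0)$, changing it does not change $F$. If only agent $k$ observes it, changing it does not change any other agent's choices, and so does not change $F_k$. Averaging over $w_t(e_0)$ term by term gives $\mathbb E[FY_0]=0$ and $\mathbb E[F_kY_k]=0$. By the Cauchy–Schwarz inequality,
$$\frac d{d\theta}\mathbb E_\theta F=\sum_{k=1}^K\mathbb E[(F-F_k)Y_k]+\mathbb E[FY_*]\le(K+1)\sqrt{6W}.$$

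Let $\theta_0=n^{-1/3}$. Then $R\ge n\theta_0(1-\mathbb E_{\theta_0}F)$ and $R\ge n\theta_0\,\mathbb E_{-\theta_0}F$. Adding these bounds gives
$$2R\ge n\theta_0\Big(1-2\theta_0(K+1)\sqrt{6R/\alpha}\Big).$$
If the factor in parentheses is at least $1/2$, then $R\ge n^{2/3}/4$. Otherwise $R=\Omega(\theta_0^{-2})=\Omega(n^{2/3})$. ∎

### 4.5 Summary of Theoretical Results

**Theorem 5 (classification).** *For every fixed family $\mathcal B$, the minimax regret has the following order as $n\to\infty$.*

| Family $\mathcal B$ | Safe policies | All policies |
|---|---|---|
| Partition matroid | $\sqrt n$ | $\sqrt n$ |
| Any other matroid | $\sqrt{n\log n}$ | between $\sqrt n$ and $\sqrt{n\log n}$ |
| Non-matroid, connected exchange graph | $n^{3/4}\log^{1/4}n$ | $n^{2/3}$ |
| Disconnected exchange graph | $n$ | $n^{2/3}$ |

*In either column, regret $\tilde O(\sqrt n)$ is attainable if and only if $\mathcal B$ is a matroid.*

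*Proof.* The exchange graph of a matroid is connected, so the rows partition all families. Given Theorems 1 to 4, three bounds remain.

On a partition matroid, each agent runs MOSS on its own block. MOSS has regret $O(\sqrt{mn})$ on $m$ arms with rewards in $[0,1]$ [1]. This policy is always feasible and has regret $O(\sqrt{KLn})$.

For the lower bound $\Omega(\sqrt n)$, form (5) from any edge of the polytope, with only $w_t(e_0)$ random and $\theta=\pm1/(10\sqrt n)$. The two laws of the whole weight sequence have KL divergence at most $1/4$, and so total variation distance at most $1/2$. In each episode, the two probabilities of suboptimal play therefore sum to at least $1/2$, and suboptimal play costs at least $|\theta|$.

For the upper bound $O(n^{2/3})$, all agents choose item $1$ together for $m=\lceil n^{2/3}\rceil$ episodes, then item $2$, and so on. They then hold identical data and commit to the same empirically best solution. The regret is at most $KLm+nL/\sqrt m$. ∎

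The column for safe policies does not depend on what the agents observe in infeasible episodes. Changing that feedback has no effect before the first such episode, so it changes the regret of a safe policy by at most $K$.

## 5 Examples

**Spanning trees.** The spanning trees of a connected graph form a matroid. If the graph has a cycle of length at least three, the safe minimax regret is $\Theta(\sqrt{n\log n})$. Theorem 1 also covers the transversal and linear matroids studied in [11].

**Assignments with a spare machine.** Let the items be job-machine pairs, and let the solutions assign $K\ge2$ jobs to distinct machines out of $K'>K$. Two assignments that differ by swapping two jobs violate the exchange axiom. The exchange graph is connected, because a job that blocks another can first be moved to a free machine. The safe minimax regret is $\Theta(n^{3/4}\log^{1/4}n)$.

**Perfect matchings.** If $K'=K$, no two solutions differ by a single exchange. Every safe policy has linear worst-case regret.

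## 6 Related Work

Matroid bandits are due to Kveton et al. [11]. Our transitions follow a chain of intermediate bases like the one in the proof of their Lemma 1. There the chain is a tool of the analysis, whereas our agents play it. Kveton et al. [12] extended the centralized bound $O(\sqrt{KLn\log n})$ to all families.

The closest work concerns multi-player bandits without communication, which correspond to the family of all $K$-item sets. Bubeck and Budzinski [4] obtained regret $O(\sqrt{n\log n})$ without collisions for two players and three arms. They proved a matching lower bound under independent full-information feedback, and showed that simple random thresholds give $\tilde O(n^{3/4})$ in that model. Bubeck, Budzinski, and Sellke [5] handled all uniform matroids, with regret $O(KL^{11/2}\sqrt{n\log n})$. Theorem 1 holds for every matroid, and its bound is $O(KL^4\sqrt{n\log n})$ at worst when $n\ge L$. Liu and Sellke [13] characterized the gap-dependent trade-offs for uniform matroids.

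We borrow two ideas from these papers. Random decision boundaries padded with intermediate configurations appear in [4, 5], and our transition stages are a version of this padding in time. The loop in Part 1 of Theorem 3 is the topological obstruction of [4, 13], placed on a circuit. These papers do not treat general matroids or non-matroid families.

When collisions alter the observed rewards, they can carry messages, as in the work of Gan [7]. Our model has no such channel.

Rounding with a shared random shift is a standard tool for replicable learning [9]. The count in the proof of Lemma 3 is the usual backward analysis of random sampling in matroids; see Karger [10] for the sampling theorem. Theorem 5 is similar in form to the classification of partial monitoring games [2], where the rate is set by the feedback of a single learner.

## 7 Conclusions

Matroids are exactly the families on which agents can learn with $\tilde O(\sqrt n)$ regret without communicating. In a matroid, any two good solutions are joined by single exchanges through good solutions, so the agents never need to act simultaneously. In any other family, some pair of optimal solutions requires either a simultaneous move or a costly detour.

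Three quantitative questions remain open. We do not know the best dependence on $K$ in Theorem 1. Our constants for non-matroids, and those in the lower bounds, can be exponential in the size of the problem. Finally, for policies that need not be safe, a factor $\sqrt{\log n}$ separates our bounds on non-partition matroids.

## References

1. J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
2. G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.
3. R. Brualdi. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*, 1969.
4. S. Bubeck and T. Budzinski. Coordination without communication: optimal regret in two players multi-armed bandits. *COLT*, 2020. arXiv:2002.07596.
5. S. Bubeck, T. Budzinski, and M. Sellke. Cooperative and stochastic multi-player multi-armed bandit: optimal regret with neither communication nor collisions. *COLT*, 2021. arXiv:2011.03896.
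6. J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming*, 1971.
7. C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.
8. I. Gelfand, M. Goresky, R. MacPherson, and V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. *Advances in Mathematics*, 1987.
9. R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.
10. D. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 1998.
11. B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, and B. Eriksson. Matroid bandits: fast combinatorial optimization with learning. *UAI*, 2014. arXiv:1403.5045.
12. B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015. arXiv:1410.0949.
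13. A. Liu and M. Sellke. The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. *COLT*, 2022. arXiv:2202.09653.
14. J. Oxley. *Matroid Theory*. Oxford University Press, second edition, 2011.

## A Technical Lemmas

**Proof of Lemma 2.** Unrolling the definition gives
$$\bar S_j=\max\Big\{4^jS_0,\ \max_{1\le i\le j}\big(2^{j-i}\kappa/\rho_i\big)^2\Big\}.$$
Since $S_0\le\kappa^2$, we have $\min\{n,4^jS_0\}\le2^j\sqrt{nS_0}\le\kappa\sqrt n/\delta_j$. For $c=2^{j-i}\kappa$, property (B) gives
$$\mathbb E\min\{n,(c/\rho_i)^2\}=\int_0^n\Pr(\rho_i<c/\sqrt y)\,dy\le\frac{2\beta c\sqrt n}{\delta_i}=2^{i-j}\,\frac{2\beta\kappa\sqrt n}{\delta_j}.$$
Bounding the maximum by the sum proves the lemma. ∎

**Proof of Lemma 3.** If $\Phi_j(x)=\Phi_j(y)$, the two margins are distances to the same set. Otherwise both lie in $[0,\|x-y\|_\infty]$. This proves the Lipschitz property.

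Fix an output $(B,z|_B)$. It is produced exactly when the items of $B$ have the given levels and each $e\notin B$ is scanned after all of $C(B,e)$. Given these levels and the priorities, the latter condition is an upper bound on $z(e)$ alone. So the inputs that produce this output form a product of intervals. Consequently, if $\mathrm{mar}_j(x)<r$, then $\Phi_j(x+r\mathbf 1_E)$ or $\Phi_j(x-r\mathbf 1_E)$ differs from $\Phi_j(x)$.

Adding a constant to all entries of $x$ is the same as changing the shift. Fix $x$ and the priorities, and let the shift range over $\mathbb R$. The shifts at which the output changes form a $\delta_j$-periodic set, with $Q$ points per period, say. Since $u_j$ is uniform, the interval $[u_j-r,u_j+r]$ meets this set with probability at most $2rQ/\delta_j$. It remains to show $\mathbb EQ\le KH$.

Sort the items by decreasing $x$, breaking ties by index, and call this the *$x$-order*. Call $e$ a *record* if it is not spanned by the items that precede it in both the $x$-order and the priority order.

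As the shift increases through one period, the level of each item rises once. Process simultaneous rises one at a time, in $x$-order. If $e$ is rejected just after its rise, then the rise did not change the output, because the condition on a rejected item is an upper bound on its level. If $e$ is accepted, then it is a record. Indeed, at that moment every item before $e$ in the $x$-order has level at least $z(e)$, so those that also precede $e$ in priority are scanned before it. Hence $Q$ is at most the number of records.

The $i$-th item in priority order is a record exactly when it is accepted by the greedy algorithm run in $x$-order on the first $i$ items in priority order. Given the set of these $i$ items, at most $K$ of them are accepted, and each is equally likely to be the $i$-th. Therefore
$$\mathbb EQ\le\sum_{i=1}^L\min\{1,K/i\}\le K\big(1+\log(L/K)\big)=KH.\qquad∎$$
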